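# The Sample Complexity of Minimax Excess Risk Optimization over Divergence Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax excess risk optimization (MERO) seeks a model that is close to optimal under every distribution in an uncertainty set. For finitely many distributions, Zhang et al. (2023) showed that convex MERO has the same dimension-free $\epsilon^{-2}$ rate as distributionally robust optimization (DRO). We show that this parity fails for standard uncertainty sets around an unknown training distribution, and we determine the true cost. For convex Lipschitz losses on bounded Euclidean domains of arbitrary dimension, error $\epsilon$ takes

- $\widetilde\Theta(\epsilon^{-4})$ samples for CVaR sets, $\chi^2$ balls, and all Rényi balls of order $r\ge2$;
- $\widetilde\Theta(\epsilon^{-2-r/(r-1)})$ samples for Rényi balls of order $1<r<2$;
- $\widetilde\Theta(\epsilon^{-3})$ samples when the likelihood ratio is confined to $[a,b]$ with $0<a<1<b$.

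One two-stage method attains all three rates, although its running time is not polynomial in $1/\epsilon$. We also find sharp thresholds when the learner may lose a factor $C$ against the optimal value. For CVaR, the exponent remains $4$ for every $C<2$ and is at most $3$ for every $C>2$. For ratios in $[a,b]$ with $a+b\ge2$, it falls from $3$ to $2$ exactly at $C=(b-a)/(1-a)$.

## 1 Introduction

A model trained on one distribution is often deployed on another. DRO prepares for this by minimizing the largest risk over a set $\mathcal S$ of possible test distributions. That maximum tends to be attained by the noisiest member of $\mathcal S$, whether or not the model can be improved there. Agarwal and Zhang (2022) therefore subtract from each risk its smallest achievable value:

$$
\min_{w\in\mathcal W}\Big\{\Phi(w)=\sup_{Q\in\mathcal S}\Big(\mathrm E_{z\sim Q}[\ell(w;z)]-\min_{u\in\mathcal W}\mathrm E_{z\sim Q}[\ell(u;z)]\Big)\Big\}. \tag{1}
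$$

Following Zhang et al. (2023), we call (1) MERO, and we write $\Phi^*$ for its value.

The basic question about (1) is what the subtraction costs. When $\mathcal S$ consists of $m$ distributions, Zhang et al. (2023) show that it costs little. They train one reference model per distribution and obtain error $\widetilde O(\sqrt{(\log m)/t})$ after $t$ rounds, with no explicit dependence on the dimension. Most of DRO, however, concerns infinite sets, such as all large subpopulations of the training distribution $P$, or a divergence ball around $P$. One reference model per distribution is then impossible. Uniform convergence remains available, but its cost grows with the dimension. To our knowledge, no dimension-free bound was known for these sets and general convex Lipschitz losses.

This paper determines the dimension-free sample complexity up to logarithmic factors.

| Constraint on $q=dQ/dP$ | DRO (bounded losses) | MERO (Theorems 1 and 2) |
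|---|---|---|
| $q\le b$ (CVaR), $b\ge2$ | $b/\epsilon^{2}$ | $b/\epsilon^{4}$ |
| Rényi order $2\le r<\infty$, including $\chi^2$ | $\epsilon^{-2}$ in fixed dimension | $\epsilon^{-4}$ |
| Rényi order $1<r<2$ | $\epsilon^{-r/(r-1)}$ in fixed dimension | $\epsilon^{-2-r/(r-1)}$ |
| $a\le q\le b$, with $0<a<1<b$ | $\epsilon^{-2}$ | $\epsilon^{-3}$ |

The extra cost comes from the reference models. About $\exp(\epsilon^{-2})$ of them, up to logarithms in the exponent, serve all test distributions at once. In the worst case the learner must single out one among that many. A positive lower bound on $q$ saves a factor $1/\epsilon$, because every useful reference model is then close to a simpler one.

We next ask whether settling for $\Phi(w)\le C\Phi^*+\epsilon$ removes this cost. The answer changes abruptly with $C$. For CVaR with $b>2$, the exponent of $1/\epsilon$ is $4$ for $1\le C<2$, is $3$ for $2<C<3-2/b$, and is $2$ for $C\ge b$. For $a\le q\le b$ with $a>0$ and $a+b\ge2$, we find the exponent for every $C$.

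## 2 Related Work

For DRO over Cressie–Read balls, which are Rényi balls under another parametrization, Duchi and Namkoong (2021) identify the rate $n^{-1/\max\{2,r/(r-1)\}}$ in fixed dimension. Li (2026) studies sample average approximation for general $\phi$-divergences. Levy et al. (2020) give nearly optimal dimension-free methods for CVaR. The constraint $a\le q\le b$ models biased sampling (Sahoo et al., 2022), and its worst-case risk is a mixture of the mean and a CVaR.

Agarwal and Zhang (2022) analyze empirical MERO through covering numbers and point out the extension to bounded weights and Cressie–Read balls. For bounded weights and $d$ parameters, this route takes $\widetilde O(d/\epsilon^2)$ samples. Finitely many distributions are treated by Zhang et al. (2023), by Mo et al. (2024), and, for classification with label noise, by Hanashiro et al. (2026). Wasserstein versions appear in Fiechtner and Blanchet (2025) and Nietert and Kuhn (2026).

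Our proofs build on several known ideas. The upper bound combines the perceptron argument (Novikoff, 1962), sample compression (Littlestone and Warmuth, 1986), and chaining. It exploits the small variance of a nonnegative quantity with small mean, as Carmon et al. (2024) do for empirical risk minimizers. The lower bounds place random hinge penalties on nearly orthogonal directions, a device of Feldman (2016), and use the second moment method (Ingster and Suslina, 2003). The guarantee for plain stochastic gradient descent (SGD) in Section 4 adapts the midpoint argument of Kasperski and Zieliński (2006).

## 3 The Sample Complexity of MERO

We describe the setting, then the method, and then the lower bounds.

### 3.1 Preliminaries

**Assumption 1.** The domain $\mathcal W\subset\mathbb R^d$ is compact and convex, with Euclidean diameter at most $1$.

**Assumption 2.** For every $z$, the function $\ell(\cdot;z)$ is convex and has at each $w\in\mathcal W$ a subgradient $\nabla\ell(w;z)$ of norm at most $1$.

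Other bounds on the diameter and the gradients only rescale $\epsilon$. We need each loss to be convex, whereas Zhang et al. (2023) need only convex risks. Measurability is assumed throughout. We write $\ell_w=\ell(w;\cdot)$, so that $|\ell_w-\ell_u|\le1$.

For a distribution $\mu$, the set $\mathcal S(\mu)$ consists of the distributions $Q$ whose density $q=dQ/d\mu$ satisfies one of two constraints.

- **Rényi ball** of order $r\in(1,\infty]$ and radius $\ln b>0$: we require $\mathrm E_\mu q^r\le b^{r-1}$, read as $q\le b$ when $r=\infty$. Order $2$ gives the $\chi^2$ ball, and order $\infty$ gives the CVaR set at level $1/b$.
- **Band** with $0<a<1<b$: we require $a\le q\le b$.

Put $\kappa=r/(r-1)$ for Rényi balls with $r<2$, and $\kappa=2$ in all other cases. Define

$$
\rho_\mu(X)=\sup_{Q\in\mathcal S(\mu)}\mathrm E_QX,\qquad \Phi_\mu(w)=\max_{u\in\mathcal W}\rho_\mu(\ell_w-\ell_u).
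$$

The functional $\rho_\mu$ is monotone and sublinear, and it commutes with adding constants. In particular,

$$
\Phi_\mu(w)\le\rho_\mu(\ell_w-\ell_{w'})+\Phi_\mu(w'). \tag{2}
$$

When $\kappa=2$, every feasible density has $\mathrm E_\mu q^2\le b$, since Rényi divergence increases with its order. Hölder's inequality thus gives, in all cases,

$$
\rho_\mu(X)\le(b\,\mathrm E_\mu X^2)^{1/\kappa}\qquad\text{whenever }|X|\le1. \tag{3}
$$

The learner receives a sample $S$ of $n$ independent draws from $P$, with empirical distribution $P_n$. We write $\rho,\Phi$ when $\mu=P$ and $\hat\rho,\hat\Phi$ when $\mu=P_n$. Let $w^*$ minimize $\Phi$.

For $C\ge1$, let $n_C(\epsilon)$ be the least $n$ with the following property. For every $d$ and every $(\mathcal W,\ell)$ satisfying Assumptions 1 and 2, some possibly randomized learner returns $w\in\mathcal W$ such that, for every $P$, with probability at least $2/3$,

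$$
\Phi(w)\le C\,\Phi^*+\epsilon. \tag{4}
$$

### 3.2 A Two-Stage Approach for MERO

Empirical minimizers of convex losses can generalize badly in high dimension (Shalev-Shwartz et al., 2010; Feldman, 2016). We therefore use the empirical solution only to train a second model that has a short description. Fix $o\in\mathcal W$ before seeing the data.

> **Procedure** $\mathrm{Distill}(u,S,s)$
> 1. Set $v=o$.
> 2. While some $z\in S$ has $\ell(v;z)>\ell(u;z)+s$, take the first such $z$ and replace $v$ by the projection of $v-s\nabla\ell(v;z)$ onto $\mathcal W$.
> 3. Return $v$.

**Lemma 1.** The procedure stops after at most $s^{-2}$ updates, and its output satisfies $\ell_v\le\ell_u+s$ on $S$. Given $s$, the output is determined by the sequence of points used in the updates.

> **Algorithm 1** (A two-stage approach for MERO)
>
> Choose a power of two $s\in(\epsilon/14,\epsilon/7]$.
>
> **Stage 1: Solving the empirical problem.** Find $\hat w$ with $\hat\Phi(\hat w)\le\min_w\hat\Phi(w)+s$.
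>
> **Stage 2: Distilling its solution.** Return $\bar w=\mathrm{Distill}(\hat w,S,s)$.

**Theorem 1.** There is an absolute constant $c_0$ for which the following holds. Let $\epsilon,\delta\in(0,1/2)$. Under Assumptions 1 and 2, Algorithm 1 satisfies $\Phi(\bar w)\le\Phi^*+\epsilon$ with probability at least $1-\delta$ if

- (a) the uncertainty set is a Rényi ball and $n\ge b\,(c_0/\epsilon)^{2+\kappa}\ln(n/\delta)$, or
- (b) the uncertainty set is a band and $n\ge c_0b^2\ln(n/\delta)/(a\epsilon^3)$.

**Remark 1.** By Lemma 1, the maximum over $u$ in $\hat\Phi$ can be restricted, with error $s/2$, to the $n^{O(1/\epsilon^2)}$ points reachable by the procedure at tolerance $s/2$. These replace the $m$ reference models of Zhang et al. (2023). Stage 1 can then be solved by subgradient descent. The number of gradient evaluations is independent of $d$, but exponential in $1/\epsilon^2$.

### 3.3 Matching Lower Bounds

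**Theorem 2.** In each case below there are $c',\epsilon_0>0$ such that the bound holds for all $\epsilon\le\epsilon_0$.

- (a) Take a Rényi ball with $r\ge2$ and $b\ge b_0>1$. If $1\le C<\sqrt2$, or if $r=\infty$ and $1\le C<2$, then $n_C(\epsilon)\ge c'b\,\epsilon^{-4}$. The constants depend only on $b_0$ and $C$.
- (b) For a Rényi ball with $1<r<2$, we have $n_1(\epsilon)\ge c'\epsilon^{-2-\kappa}$. The constants depend on $r$ and $b$.
- (c) For a band and $1\le C<(b-a)/(1-a)$, we have $n_C(\epsilon)\ge c'\epsilon^{-3}$. The constants depend on $a$, $b$ and $C$.

**Remark 2.** The hard instances have finite sample spaces and losses in $[0,1]$. For a fixed uncertainty set, their dimension is $O(\epsilon^{-2})$. The bounds apply to every learner, regardless of running time.

## 4 MERO up to a Constant Factor

In this section the uncertainty set and $C$ are fixed, and $\epsilon\to0$.

**Theorem 3.** Take a band with $a+b\ge2$, and let $C_*=(b-a)/(1-a)$. Then

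$$
n_C(\epsilon)=\widetilde\Theta(\epsilon^{-3})\ \text{ for }1\le C<C_*,\qquad n_C(\epsilon)=\Theta(\epsilon^{-2})\ \text{ for }C\ge C_*.
$$

The second rate is attained by SGD on the ordinary risk $\mathrm E_P\ell_w$.

**Remark 3.** For $a=1/\Gamma$ and $b=\Gamma$, the threshold is $C_*=\Gamma+1$. No learner using $o(\epsilon^{-3})$ samples can guarantee a better factor than SGD, which ignores the distribution shift.

**Theorem 4.** Take the CVaR set $q\le b$ with $b>2$.

- (a) If $1\le C<2$, then $n_C(\epsilon)=\widetilde\Theta(\epsilon^{-4})$.
- (b) If $C>2$, then $n_C(\epsilon)=\widetilde O(\epsilon^{-3})$. If $C<3-2/b$, then $n_C(\epsilon)=\Omega(\epsilon^{-3})$.
- (c) If $C\ge b$, then $n_C(\epsilon)=\Theta(\epsilon^{-2})$.

**Remark 4.** The upper bound in (b) is obtained by mixing a fixed fraction of $P$ into every test distribution before running Algorithm 1.

## 5 Analysis

We now prove the four theorems. The lemmas are proved in Appendix A.

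### 5.1 Proof of Theorem 1

We use a standard representation (cf. Kusuoka, 2001).

**Lemma 2.** There is a family $\mathcal G$ of nondecreasing concave functions $g:[0,1]\to[0,1]$ with $g(0)=0$ such that, for every $\mu$ and every $|X|\le1$,

$$
\rho_\mu(X)=\sup_{g\in\mathcal G}\int_{-1}^1g\big(\mu(X>t)\big)\,dt-1 .
$$

Each $g\in\mathcal G$ satisfies $g(p)\le(bp)^{1/\kappa}$. For a band, each is also $b$-Lipschitz.

Let $T=\{-1,-1+\frac1n,\dots,1-\frac1n\}$. The integrand is nonincreasing and lies in $[0,1]$, so its Riemann sum on $T$ exceeds the integral by an amount in $[0,1/n]$. Hence

$$
|\rho(X)-\hat\rho(X)|\le\frac1n+\sup_{g\in\mathcal G}\frac1n\sum_{t\in T}\big|g(P(X>t))-g(P_n(X>t))\big|. \tag{5}
$$

#### 5.1.1 Reduction to Two Compressed Pairs

Write $s=2^{-J}$, $s_j=2^{-j}$ for $0\le j\le J$, and $L=\ln(n/\delta)$. Let $u$ maximize $\rho(\ell_{\bar w}-\ell_u)$, and let $\hat u$ maximize $\hat\rho(\ell_{w^*}-\ell_{\hat u})$. For the analysis only, draw an independent sample $S'$ of size $n$ from $P$. Define

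$$
w_j=\mathrm{Distill}(\hat w,S,s_j),\qquad \hat u_j=\mathrm{Distill}(\hat u,S,s_j),\qquad u_j=\mathrm{Distill}(u,S',s_j).
$$

Thus $w_J=\bar w$.

Let $V_j$ contain $w^*$ and every point that, for some $i\le j$, is reachable from $o$ by at most $4^i$ updates of step size $s_i$ at points of $S\cup S'$. By Lemma 1, $V_j$ contains $w_j$, $\hat u_j$ and $u_j$. Let $\mathcal E_j$ consist of the events $\{X>t\}$ and $\{X>t\ge X'\}$, where $t\in T$ and each of $X,X'$ has the form $\ell_v-\ell_{v'}$ with $v,v'\in V_j$.

**Lemma 3.** Let $\eta_j=c_12^j\sqrt{L/n}$ for a suitable absolute constant $c_1$. With probability at least $1-\delta$, for all $j\le J$,

$$
\big|\sqrt{P(E)}-\sqrt{P_n(E)}\big|\le\eta_j\quad\text{for all }E\in\mathcal E_j, \tag{6}
$$

$$
P(\ell_{u_j}>\ell_u+s_j)\le\eta_j^2. \tag{7}
$$

Assume (6) and (7). For $c_0$ large, the sample size gives $1/n\le s/2$. It also gives $(4b\eta_J^2)^{1/\kappa}\le s/4$ in case (a), and $b\eta_J^2\le s$ in case (b). In either case, every $Q\in\mathcal S(P)$ assigns probability at most $s$ to the event in (7). Therefore $\rho(\ell_{u_J}-\ell_u)\le2s$.

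It remains to prove

$$
|\rho(X)-\hat\rho(X)|\le s\qquad\text{for }X=\ell_{w_J}-\ell_{u_J}\text{ and for }X=\ell_{w^*}-\ell_{\hat u_J}. \tag{8}
$$

Indeed, (8) and Lemma 1 yield

$$
\begin{aligned}
\Phi(\bar w)&\le\rho(\ell_{w_J}-\ell_{u_J})+2s\le\hat\rho(\ell_{w_J}-\ell_{u_J})+3s\le\hat\Phi(\hat w)+4s\\
&\le\hat\Phi(w^*)+5s\le\hat\rho(\ell_{w^*}-\ell_{\hat u_J})+6s\le\Phi^*+7s.
\end{aligned}
$$

#### 5.1.2 Rényi Balls

Fix $t\in T$, and let $p\le p'$ be the numbers $P(X>t)$ and $P_n(X>t)$ in increasing order. We may assume $p'>0$. By (6), $p'-p\le2\eta_J\sqrt{p'}$. Concavity gives $g(p)\ge g(p')p/p'$, so

$$
g(p')-g(p)\le(bp')^{1/\kappa}\min\{1,2\eta_J/\sqrt{p'}\}\le(4b\eta_J^2)^{1/\kappa}\le s/4 .
$$

The middle step uses $\min\{1,x\}\le x^{2/\kappa}$. Since $|T|=2n$, inequality (5) gives (8).

#### 5.1.3 Bands

Distillation controls the losses from one side only. When $a>0$, optimality of the distilled model's source supplies the other side.

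**Lemma 4.** Take a band, a distribution $\mu$, a number $\sigma>0$, and models $v,v'$ with $b\,\mathrm E_\mu(\ell_{v'}-\ell_v-\sigma)_+\le\sigma$. Suppose that $v$ minimizes $\Phi_\mu$ to within $\sigma$, or that $v$ maximizes $\rho_\mu(\ell_w-\ell_v)$ for some $w$. Then $\mathrm E_\mu|\ell_v-\ell_{v'}|\le5\sigma/a$.

Apply the lemma with $\sigma=s_j$ to the pairs $(\hat w,w_j)$ and $(\hat u,\hat u_j)$ under $P_n$. By (7), it also applies to $(u,u_j)$ under $P$. So for each of these three sequences $(v_j)$, and trivially for the constant sequence $w^*$, there is $\mu\in\{P,P_n\}$ with

$$
\mathrm E_\mu|\ell_{v_j}-\ell_{v_{j-1}}|\le15s_j/a\qquad(1\le j\le J). \tag{9}
$$

Let $\mathrm{dev}(X)=\frac1n\sum_{t\in T}|P(X>t)-P_n(X>t)|$. For either pair in (8), start at level $0$, where $\mathrm{dev}\le4\eta_0$. Then raise the two members one at a time, level by level.

Consider a move from $X'$ to $X$ that raises one member to level $j$. With $E_t=\{X>t\ge X'\}$ and $E_t'=\{X'>t\ge X\}$,

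$$
\mathbf 1\{X>t\}-\mathbf 1\{X'>t\}=\mathbf 1_{E_t}-\mathbf 1_{E_t'}.
$$

For the measure $\mu$ in (9),

$$
\frac1n\sum_{t\in T}\big(\mu(E_t)+\mu(E_t')\big)\le\mathrm E_\mu|X-X'|+\frac1n\le\frac{16s_j}{a}.
$$

By (6), $|P(E)-P_n(E)|\le2\eta_j\sqrt{\mu(E)}+\eta_j^2$ for $E\in\mathcal E_j$, whichever of the two measures $\mu$ is. By Cauchy–Schwarz, the move increases $\mathrm{dev}$ by at most $16\eta_j\sqrt{s_j/a}+4\eta_j^2$. Both terms grow geometrically in $j$. The final pair therefore satisfies

$$
\mathrm{dev}(X)=O\Big(\sqrt{\frac{L}{asn}}+\frac{L}{s^2n}\Big).
$$

For $c_0$ large, this is at most $s/(2b)$. Every $g$ is $b$-Lipschitz, so (5) gives (8). ∎

### 5.2 Proof of Theorem 2

#### 5.2.1 A Common Construction

Fix $\alpha\in(0,1)$, a small $\theta\le(1-\alpha)/16$, and a much smaller $\Delta>0$. Below, $o(1)$ denotes a quantity that tends to $0$ with $\theta$. It does so uniformly over models, indices, and all sufficiently small $\Delta$, where the bound on $\Delta$ may depend on $\theta$. Set

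$$
k=\lceil1/(\alpha\Delta^2)\rceil,\qquad N=\lceil1/\Delta\rceil,\qquad M=N\big\lceil\exp(\theta^4/(8\Delta^2))\big\rceil .
$$

Partition $[M]$ into $N$ classes of equal size. Let $i$ be uniform on $[k]$.

There are sets $A_1,\dots,A_M\subseteq[k]$ such that the functions $f_c=\mathbf 1_{A_c}-\alpha$ of $i$ satisfy

$$
|\mathrm Ef_c|\le\theta^2\alpha,\qquad|\mathrm Ef_cf_{c'}|\le\theta^2\alpha\quad(c\ne c'). \tag{10}
$$

To see this, put each element in each set independently with probability $\alpha$. By Bernstein's inequality, each condition fails with probability at most $2\exp(-\theta^4\alpha k/3)$. A union bound applies for small $\Delta$.

Give $\mathbb R^k$ the inner product $\langle x,y\rangle=\mathrm E[xy]/\alpha$. From $f_c^2=\alpha(1-\alpha)+(1-2\alpha)f_c$, the squared norm $\|f_c\|^2$ is within $\theta^2$ of $1-\alpha$. Define

$$
\mathcal K=\mathrm{conv}\{0,f_1,\dots,f_M\},\qquad \sigma_c(x)=\frac{\langle f_c,x\rangle}{1-\alpha},
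$$

$$
\psi_c=(\sigma_c-2\theta)_+,\qquad \Psi_H=\sum_{c\in H}\psi_c\quad(H\subseteq[M]).
$$

Write $x\in\mathcal K$ as $\sum_c\lambda_cf_c$ with $\lambda_c\ge0$ and $\sum_c\lambda_c\le1$. Then $|\sigma_c(x)-\lambda_c|\le\theta$, so

$$
(\lambda_c-3\theta)_+\le\psi_c(x)\le(\lambda_c-\theta)_+. \tag{11}
$$

At most $1/\theta$ of the penalties $\psi_c$ are positive at $x$. Thus $\Psi_H$ is convex, with values and subgradients on $\mathcal K$ bounded in terms of $\theta$ alone. The map $x\mapsto\Delta x(i)$ is $\sqrt2$-Lipschitz.

Call $c$ *heavy* in $x$ if $\lambda_c\ge\sqrt\theta$, and *light* otherwise. By (11), a heavy index has

$$
\psi_c(x)\ge(1-3\sqrt\theta)\lambda_c\ge\theta .
$$

If $\xi$ is the sum of $\lambda_cf_c$ over any set of light indices, then $|\xi|\le1$ and $\|\xi\|^2\le2\sqrt\theta$. By (3),

$$
\rho(\xi)\le(2b\alpha\sqrt\theta)^{1/\kappa}=o(1). \tag{12}
$$

Finally, let $h_c=\alpha+(1-\theta)(f_c-\mathrm Ef_c)$. From (10),

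$$
\mathrm Eh_c=\alpha,\qquad0<h_c\le1-\theta^2,\qquad\frac{\mathrm E[h_cx]}{\alpha}=(1-\alpha)\sigma_c(x)+o(1)\quad(x\in\mathcal K). \tag{13}
$$

In every instance, a sample contains a random set $H\subseteq[M]$. Under a null distribution $P_0$, the indicators of $c\in H$ are independent given the rest of the sample. The distribution $P_c$ changes only the conditional law of the indicator of $c$. The likelihood ratios $L_c=dP_c/dP_0$ therefore satisfy $\mathrm E_0L_cL_{c'}=1$ for $c\ne c'$.

**Lemma 5.** Suppose that $\mathrm E_0L_cL_{c'}=1$ for $c\ne c'$ and that $\mathrm E_0L_c^2\le1+\chi$. Assign to each model a list of at most $N/8$ classes. Suppose that a model violates (4) under $P_c$ whenever the class of $c$ is missing from its list. Then achieving (4) with probability $2/3$ under every $P_c$ requires $n\ge\theta^4/(8\Delta^2\chi)$.

Our models have one or two components in $\mathcal K$. We list the class of every $c$ for which $\psi_c$ is positive at one of these components. This gives at most $2/\theta\le N/8$ classes.

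When the true distribution is $P_c$, we write $*$ for $c$ and call the other indices *decoys*. We say that $w$ *misses* $*$ if the class of $*$ is not listed. Its components in $\mathcal K$ then have $|\sigma_*|\le2\theta$.

We specify each loss through its gain $G_w=-\ell_w$, so that $\Phi(w)=\max_u\rho(G_u-G_w)$. In each case we prove

$$
\Phi^*\le\Delta(U+o(1)),\qquad\Phi(w)\ge\Delta(V-o(1))\ \text{ whenever }w\text{ misses }*, \tag{14}
$$

with $V-CU$ bounded below by a positive constant.

This suffices. Fix $\theta$ so that half of the gap survives. Rescale the domain and the loss by constants depending on $\theta$ to meet Assumptions 1 and 2, and shift the loss into $[0,1]$. Take $\Delta$ to be a large enough constant multiple of $\epsilon$. Lemma 5 then gives $n=\Omega(1/(\epsilon^2\chi))$.

#### 5.2.2 Part (a)

The idea is that a test distribution can just avoid the penalty of $*$, and narrowly fails to avoid that of a decoy.

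Let $\alpha=1/b$ and $\omega=8\Delta/\theta\le1/2$. A model is $w=(x,y)\in\mathcal K^2$, a sample is $(i,H)$, and

$$
G_w=\Delta\big(x(i)+y(i)\big)-\Psi_H(y).
$$

Given $i$, the event $c\notin H$ has probability $(1-\omega)h_c(i)$ under $P_0$, and probability $h_c(i)$ under $P_c$. By (13) and the formula for the $\chi^2$ divergence of Bernoulli laws, we may take $\chi=2\alpha\omega^2/\theta^2$.

*The optimal value.* Let $w^\circ=(f_*,0)$, and take any comparator $u=(x,y)$.

Suppose $y$ has a heavy decoy $c$. By (3), every feasible $Q$ has $Q(c\notin H)\le\sqrt{1-\omega}\le1-\omega/2$. Hence $\mathrm E_Q\Psi_H(y)\ge4\Delta$, and $\rho(G_u-G_{w^\circ})\le0$.

Otherwise $y=\lambda f_*+\xi$ with $\lambda\in[0,1]$ and $\xi$ as in (12). Then

$$
G_u-G_{w^\circ}\le\Delta\big(x-(1-\lambda)f_*+\xi\big).
$$

The function $x-(1-\lambda)f_*$ is a convex combination of $0$, $-f_*$, and the functions $f_c$ and $f_c-f_*$. Feasible densities have variance at most $b-1$, so $\rho(X)\le\mathrm EX+\sqrt{1-\alpha}\,\|X\|$ for functions $X$ of $i$. This gives

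$$
\rho(\pm f_c)\le1-\alpha+o(1),\qquad\rho(f_c-f_*)\le\sqrt2(1-\alpha)+o(1).
$$

For $r=\infty$, the second bound improves to

$$
\rho(f_c-f_*)\le b\,P(A_c\setminus A_*)\le1-\alpha+o(1). \tag{15}
$$

So we may take $U=\sqrt2(1-\alpha)$ in general, and $U=1-\alpha$ for CVaR.

*Models that miss $*$.* The event $*\notin H$ has probability exactly $1/b$. Conditioning on it gives a feasible distribution $Q$, under which the comparator $(f_*,f_*)$ pays no penalty. The density of $i$ under $Q$ is $h_*/\alpha$. By (13),

$$
\Phi(w)\ge\Delta\,\mathrm E_Q[2f_*-x-y]=\Delta\big(2(1-\alpha)-o(1)\big).
$$

Thus $V=2(1-\alpha)$. All error terms are uniform over $b\ge b_0$. Since $\chi=O(\epsilon^2/b)$, we obtain $n=\Omega(b\epsilon^{-4})$.

#### 5.2.3 Part (b)

Here a comparator can earn one gain on typical samples and another on rare samples. Using a decoy for the first cancels most of the second.

Let $\alpha=1/2$ and $\beta=b^{r-1}>1$. Let $\varphi(p)$ be the largest feasible probability of an event whose probability under $P$ is $p$. This function is continuous, with $\varphi(0)=0$ and $\varphi(p)>p$ on $(0,1)$. Put $R=\varphi(1/2)-1/2>0$, so that $\rho(\pm f_c)=R+o(1)$.

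Choose $p$ such that $\varphi(p)=m$, where $m=R\Delta$. The extremal density takes two values and makes the constraint tight:

$$
m^rp^{1-r}+(1-m)^r(1-p)^{1-r}=\beta .
$$

Hence $m^rp^{1-r}\to\beta-1$ as $\Delta\to0$, and $p=\Theta(\Delta^\kappa)$.

A sample is $(i,\zeta,H)$. The variable $\zeta$ is independent of $i$, equals $1$ or $-1$ with probability $p$ each, and is $0$ otherwise. If $\zeta=0$, then $H$ is empty. If $\zeta\ne0$, each index lies in $H$ with probability $1-\theta$ under $P_0$. Under $P_c$, the index $c$ never lies in $H$. We may take $\chi=2p/\theta$.

For $w=(x,t)\in\mathcal K\times[-1,1]$, set

$$
G_w=\Delta x(i)+\zeta t-\Psi_H(x)/\theta,\qquad V=\rho(\Delta f_*+\zeta)/\Delta .
$$

*Both gains together exceed either one.* Fix $\gamma\in(1/2,2^{-1/r})$, and let $\tau=(\gamma-1/2)/3$. Let the density $q_1(i)$ attain $\rho(f_*)$, and consider

$$
q=(1-\gamma m)\,\frac{1+q_1}{2}\cdot\frac{\mathbf 1\{\zeta=0\}}{1-2p}+\gamma m\,\frac{\mathbf 1\{\zeta=1\}}{p}.
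$$

It has mean one, and

$$
\mathrm Eq^r\le(1-2p)^{1-r}\frac{1+\beta}2+\gamma^rm^rp^{1-r}\ \longrightarrow\ \frac{1+\beta}2+\gamma^r(\beta-1)<\beta .
$$

So $q$ is feasible for small $\Delta$. It shows that $V\ge(1/2+\gamma)R-o(1)=(1+3\tau)R-o(1)$.

*The optimal value.* Let $w^\circ=(\tau f_*,0)$, which pays no penalty, and let $u=(x,t)$.

If $x$ has a heavy decoy $c$, then

$$
G_u-G_{w^\circ}\le\Delta(x-\tau f_*)+\mathbf 1\{\zeta\ne0,\ c\notin H\}.
$$

By (3), the indicator contributes at most $(2bp\theta)^{1/\kappa}=o(1)\Delta$. Thus $\rho(G_u-G_{w^\circ})\le\Delta((1+\tau)R+o(1))$.

Otherwise $G_u-G_{w^\circ}\le\Delta(\lambda-\tau)f_*+\zeta t+\Delta\xi$. By convexity and the symmetry of $\zeta$, it suffices to consider $t=1$ and $\lambda\in\{0,1\}$. Since $\rho(\zeta)\le R\Delta$, these two cases give at most $\Delta((1+\tau)R+o(1))$ and $\Delta((1-\tau)V+\tau R+o(1))$. All three bounds allow $U=V-3\tau^2R$.

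*Models that miss $*$.* Let $Q^+$ attain $\rho(\Delta f_*+\zeta)$. By Jensen's inequality, its density can be taken to depend only on $(f_*(i),\zeta)$. Let $Q^-$ be its image under $\zeta\mapsto-\zeta$. Compare $w=(x,t)$ with $(f_*,\pm1)$ under $Q^\pm$, and average the two bounds. The terms in $t$ cancel, leaving

$$
\Phi(w)\ge\Delta(V-\mathrm E_{Q^+}x).
$$

The density of $i$ under $Q^+$ is $1+\nu(f_*-\mathrm Ef_*)$ for some $|\nu|\le3$. Together with (10) and $|\sigma_*(x)|\le2\theta$, this gives $\mathrm E_{Q^+}x=o(1)$. So (14) holds, and $n=\Omega(\epsilon^{-2-\kappa})$ for $C=1$.

#### 5.2.4 Part (c)

In a band no penalty can be avoided, so a rare penalty is enough to disable a decoy.

Let $\alpha=(1-a)/(b-a)$ and $p=2\Delta/(a\theta)\le1/2$. A model is $x\in\mathcal K$, a sample is $(i,H)$, and $G_x=\Delta x(i)-\Psi_H(x)$. Under $P_0$, each index lies in $H$ with probability $p$, independently of $i$. Under $P_c$, the index $c$ never does. We may take $\chi=2p$.

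*The optimal value.* The model $w^\circ=(1-\alpha)f_*$ pays no penalty. A comparator with a heavy decoy pays an expected penalty of at least $ap\theta=2\Delta$ under every feasible $Q$, so it does not beat $w^\circ$.

For any other comparator, the gain difference is at most $\Delta(X+\xi)$, where $X=(\lambda-1+\alpha)f_*$ and $\lambda\in[0,1]$. Pointwise, $X\le\alpha(1-\alpha)$. Also $\rho(X)\le a\,\mathrm EX+(1-a)\max X$. So we may take $U=(1-a)\alpha(1-\alpha)$.

*Models that miss $*$.* The density $a+(b-a)h_*$ is feasible. With the comparator $f_*$, equation (13) gives $V=(1-a)(1-\alpha)$.

Thus $V/U=(b-a)/(1-a)>C$. Since $\chi=O(\epsilon)$, we obtain $n=\Omega(\epsilon^{-3})$. ∎

### 5.3 Proof of Theorem 3

The range $C<C_*$ follows from Theorems 1(b) and 2(c). We treat $C\ge C_*$ by arguments that also allow $a=0$.

*Upper bound.* Let $\alpha=1/C_*$. Then $\alpha b+(1-\alpha)a=1$, and $a+b\ge2$ gives $\alpha\le1/2$. It follows that if a density $q$ lies in $[a,b]$, then so does the density $(1-\alpha q)/(1-\alpha)$. So each feasible $Q$ has a feasible partner $Q'$ with $P=\alpha Q+(1-\alpha)Q'$.

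Averaged projected SGD returns a model $w$ whose expected excess risk under $P$ is $O(n^{-1/2})$ (Nemirovski et al., 2009). With probability at least $2/3$, this excess risk is at most some $\eta=O(n^{-1/2})$. For $X=\ell_w-\ell_{w^*}$,

$$
\alpha\,\mathrm E_QX=\mathrm E_PX+(1-\alpha)\,\mathrm E_{Q'}[-X]\le\eta+(1-\alpha)\Phi^*.
$$

By (2), $\Phi(w)\le C_*(\Phi^*+\eta)$.

*Lower bound.* Let $\mathcal W=[-\frac1{2\sqrt d},\frac1{2\sqrt d}]^d$, and draw a uniform sign vector $e\in\{\pm1\}^d$. A sample is $(i,e_i)$ with $i$ uniform on $[d]$, and its loss is $-e_iw_i$. One model minimizes every loss in the support, so $\Phi^*=0$. Moreover,

$$
\Phi(w)\ge\frac1d\sum_{i=1}^d\Big(\frac1{2\sqrt d}-e_iw_i\Big),
$$

and each summand is nonnegative. If $n\le d/2$, at least half of the signs are unseen. By their symmetry, $\Phi(w)\ge1/(4\sqrt d)$ with probability at least $1/2$. Hence $n_C(\epsilon)=\Omega(\epsilon^{-2})$ for every $C$. ∎

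### 5.4 Proof of Theorem 4

Part (a) follows from Theorems 1(a) and 2(a). Part (c) is Section 5.3 with $a=0$. It remains to prove part (b).

#### 5.4.1 The Upper Bound

Let $a=1-2/C$. The distributions $aP+(1-a)Q$ with $Q\in\mathcal S(P)$ form the band with endpoints $a$ and $a+(1-a)b$. This band lies inside $\mathcal S(P)$, so its MERO value is at most $\Phi^*$.

Run Algorithm 1 on this band with accuracy $\epsilon'=2\epsilon/C$, which takes $\widetilde O(\epsilon^{-3})$ samples. When it succeeds, $X=\ell_{\bar w}-\ell_{w^*}$ satisfies

$$
a\,\mathrm E_PX+(1-a)\rho(X)\le\Phi^*+\epsilon'.
$$

Since $P\in\mathcal S(P)$, we also have $\mathrm E_PX\ge-\Phi^*$. By (2),

$$
\Phi(\bar w)\le\frac{(1+a)\Phi^*+\epsilon'}{1-a}+\Phi^*=C\Phi^*+\epsilon .
$$

#### 5.4.2 The Lower Bound

We add a rare gain to the instance of Section 5.2.2. Keep $\alpha=1/b$ and $\omega=8\Delta/\theta$. Let $j(c)$ be the class of $c$, let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$, and put $\gamma=\alpha(1-2\alpha)N\Delta\le1$.

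A model is $w=(x,\pi,y)$, where

$$
(x,\pi)\in\mathrm{conv}\{(f_c,e_{j(c)}):c\in[M]\},\qquad y\in\mathcal K .
$$

A sample is $(i,j,H,H')$, with $j$ uniform on $[N]$ and independent of $i$. The gain is

$$
G_w=\Delta\big(x(i)+y(i)\big)+\gamma\big(\pi_j-\Psi_{H'}(x)\big)-\Psi_H(y).
$$

Given $(i,j)$, all membership indicators are independent, with the following laws.

- The set $H$ is drawn as in Section 5.2.2, with $h_c$ replaced by $\alpha+(1-\theta)(\mathbf 1_{B_c}-P(B_c))$. Here $B_c=\{i\in A_c\}\cup\{j=j(c)\}$. The added event has probability $1/N$, so (13) still holds for small $\Delta$.
- The set $H'$ is a subset of class $j$. Under $P_0$, it contains each member of that class with probability $1-\theta$. Under $P_c$, it never contains $c$.

The distribution $P_c$ changes only the two indicators of $c$, so $\mathrm E_0L_cL_{c'}=1$ still holds for $c\ne c'$. Also,

$$
\mathrm E_0L_c^2\le\Big(1+\frac{2\omega^2}{\theta^2}\Big)\Big(1+\frac1{\theta N}\Big),
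$$

so $\chi=O(\Delta)$ for fixed $\theta$. We add to the list of $w$ the at most $1/\theta$ classes $j'$ with $\pi_{j'}>\theta$.

*The optimal value.* The model $w^\circ=(f_*,e_{j(*)},0)$ pays no penalty. Take a comparator $u=(x,\pi,y)$ with $(x,\pi)=\sum_c\nu_c(f_c,e_{j(c)})$, where $\nu$ is a probability vector. Note that

$$
\rho(\gamma\pi_j)\le b\gamma/N=(1-2\alpha)\Delta. \tag{16}
$$

If $y$ has a heavy decoy, its expected penalty is at least $4\Delta$, and again $\rho(G_u-G_{w^\circ})\le0$.

Otherwise write $y=\lambda f_*+\xi$, and let $\xi'$ be the sum of $\nu_cf_c$ over the light decoys of $x$. Then

$$
G_u-G_{w^\circ}\le\Delta(\xi+\xi')+\sum_c\nu_cX_c,
$$

where

$$
X_c=\begin{cases}
\Delta\lambda f_*, & c=*,\\
\Delta\big(f_c-(1-\lambda)f_*\big)+\gamma\mathbf 1\{j=j(c)\}\big(\mathbf 1\{c\notin H'\}+3\sqrt\theta\big), & c\text{ a heavy decoy},\\
-\Delta(1-\lambda)f_*+\gamma\mathbf 1\{j=j(c)\}, & c\text{ a light decoy}.
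\end{cases}
$$

In each case $\rho(X_c)\le\Delta(1-\alpha+o(1))$:

- The first case uses $f_*\le1-\alpha$.
- The second uses (15). Its last term contributes at most $b\gamma(\theta+3\sqrt\theta)/N=o(1)\Delta$.
- The third uses $-f_*\le\alpha$ and (16).

Hence we may take $U=1-\alpha$.

*Models that miss $*$.* Let $Q$ be the true distribution conditioned on $*\notin H$. The comparator $(f_*,e_{j(*)},f_*)$ pays no penalty under $Q$. As before, the terms in $x$ and $y$ contribute $\Delta(2(1-\alpha)-o(1))$.

Under $Q$, the value $j=j(*)$ has probability at least $(1-\theta)/(\alpha N)\ge1/N$. The other values are equally likely, so each has probability at most $1/N$. Since $\pi_{j(*)}\le\theta$,

$$
\gamma\,\mathrm E_Q\big[\mathbf 1\{j=j(*)\}-\pi_j\big]\ge\gamma\Big(\frac{(1-\theta)^2}{\alpha N}-\frac1N\Big)=\Delta\big((1-2\alpha)(1-\alpha)-o(1)\big).
$$

So $V=(3-2\alpha)(1-\alpha)$, and $V/U=3-2/b$. Lemma 5 gives $n_C(\epsilon)=\Omega(\epsilon^{-3})$ for $C<3-2/b$. ∎

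## 6 Conclusion and Future Work

For convex Lipschitz losses, MERO over Rényi balls and bands is learnable in every dimension. Its sample complexity exceeds the classical DRO rate by a factor $\epsilon^{-2}$ for Rényi balls and $\epsilon^{-1}$ for bands, up to logarithms. Allowing a multiplicative factor first lowers the exponent at the threshold $2$ for CVaR, and at $(b-a)/(1-a)$ for bands with $a+b\ge2$.

Three questions remain open here. For CVaR, we have not determined the exponent at $C=2$ or for $3-2/b\le C<b$. For bands, our bounds match in $\epsilon$ but not in $a$ and $b$. Finally, it would be useful to identify classes of losses for which the optimal rates can be attained in polynomial time.

## Appendix A. Supporting Lemmas

### A.1 Proof of Lemma 1

At an update, convexity gives $\langle\nabla\ell(v;z),v-u\rangle>s$. Projection does not increase the distance to $u$, so the new point $v'$ satisfies

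$$
\|v'-u\|^2\le\|v-u\|^2-2s^2+s^2 .
$$

The squared distance starts at no more than $1$, so there are at most $s^{-2}$ updates. The other claims follow from the stopping rule and from the fact that the update formula does not involve $u$. ∎

### A.2 Proof of Lemma 2

Let $\mathcal G$ consist of the functions $g(p)=\int_0^p\bar q$, where $\bar q$ is a nonincreasing density on $[0,1]$ that satisfies the constraint with respect to Lebesgue measure. The stated bounds on $g$ follow from (3) and from $\bar q\le b$.

We have $\mathrm E_QX=\int_{-1}^1Q(X>t)\,dt-1$. For a feasible $Q$, the decreasing rearrangement of its density yields $g\in\mathcal G$ with $Q(E)\le g(\mu(E))$ for all events $E$. This proves one inequality.

Conversely, extend the probability space to carry a uniform variable $Y$ of which $X$ is a nonincreasing function. Given $\bar q$, the density $q(z)=\mathrm E[\bar q(Y)\mid z]$ is feasible by Jensen's inequality. It satisfies $Q(X>t)=g(\mu(X>t))$ for every $t$. ∎

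### A.3 Proof of Lemma 3

An event in $\mathcal E_j$ is described by its type, a threshold, and at most four models. Each model is either $w^*$ or is given by a level and a string of at most $4^j$ indices from $[2n]$. The number of descriptions is therefore $\exp(O(4^j\ln n))$.

Fix a description, and let $I$ be the set of indices of $S$ that it uses, so that $|I|\le4^{j+1}$. Condition on $S'$ and on the points indexed by $I$. The event $E$ is now fixed. Form $\widetilde P_n$ from $P_n$ by replacing those points with fresh independent draws. Then $n\widetilde P_n(E)$ is binomial with success probability $P(E)$, and

$$
\Big|\sqrt{\widetilde P_n(E)}-\sqrt{P_n(E)}\Big|\le\sqrt{|I|/n}.
$$

Okamoto's (1959) inequality states that a binomial proportion $\hat p$ from $n$ trials with mean $p$ satisfies

$$
\Pr\big[|\sqrt{\hat p}-\sqrt p|\ge x\big]\le2e^{-nx^2}.
$$

A union bound that allots failure probability $2^{-j-2}\delta$ to level $j$ proves (6) with probability at least $1-\delta/2$.

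For (7), condition on $S$ and on the output of Algorithm 1, which fixes $u$. Apply the same argument to the empirical distribution of $S'$ and the events $\{\ell_v>\ell_u+s_j\}$ with $v\in V_j$. For $v=u_j$, the empirical probability is zero by Lemma 1. This proves (7) with probability at least $1-\delta/2$. ∎

### A.4 Proof of Lemma 4

Let $Y=\ell_v+\sigma-\ell_{v'}$, so that $b\,\mathrm E_\mu Y_-\le\sigma$. Every $Q\in\mathcal S(\mu)$ satisfies

$$
\mathrm E_Q[\ell_v-\ell_{v'}]\ge a\,\mathrm E_\mu Y_+-b\,\mathrm E_\mu Y_--\sigma\ge a\,\mathrm E_\mu Y_+-2\sigma .
$$

Suppose that $a\,\mathrm E_\mu Y_+>3\sigma$. Then $\Phi_\mu(v')<\Phi_\mu(v)-\sigma$, and $\rho_\mu(\ell_w-\ell_{v'})>\rho_\mu(\ell_w-\ell_v)$ for every $w$. This contradicts either hypothesis on $v$. Therefore

$$
\mathrm E_\mu|\ell_v-\ell_{v'}|\le\sigma+\mathrm E_\mu Y_++\mathrm E_\mu Y_-\le\sigma+\frac{3\sigma}a+\sigma\le\frac{5\sigma}a.\qquad∎
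$$

### A.5 Proof of Lemma 5

Suppose that $n<\theta^4/(8\Delta^2\chi)$. Then $(1+\chi)^n\le M/N$. For a class $j$, let $\bar P_j$ be the uniform mixture of the product laws $P_c^{\otimes n}$ over $c$ in that class. Its likelihood ratio with respect to $P_0^{\otimes n}$ has second moment at most

$$
1+\frac NM(1+\chi)^n\le2 .
$$

Under $P_0^{\otimes n}$, some class $j$ appears on the list of the learner's output with probability at most $1/8$. By Cauchy–Schwarz, it appears with probability at most $\sqrt{2/8}=1/2$ under $\bar P_j$. So for some $c$ in this class, the learner achieves (4) under $P_c$ with probability at most $1/2$. ∎
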